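\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Dim}{\mathrm{Dim}}
\newcommand{\dimH}{\dim_{\mathrm H}}
\newcommand{\K}{\mathrm{K}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}

\title{A Divergence Formula for Homogeneous Self-Similar\\ Cantor Sets with Overlaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If $0<\lambda<1$ and $\Sigma$ is a finite set of real digits, then the map
$\pi(S)=\sum_i S_i\lambda^i$ carries each probability measure $\beta$ on
$\Sigma$ to a self-similar measure $\mu_\beta$ on the set
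$F=\pi(\Sigma^\infty)$. Assume that $F$ has Hausdorff dimension less than $1$
and that $\lambda$ is rational or, more generally, algebraic with no conjugate of
modulus $1$. Without any separation condition on the digits, we determine the
local dimension of $\mu_\beta$ at $\mu_\alpha$-typical points for all positive
$\alpha$ and $\beta$. For computable data and every $\alpha$-random sequence $R$,
this gives the {\it divergence formula}
\[
 \dim^{\mu_\beta}(\pi(R))=\Dim^{\mu_\beta}(\pi(R))
 =\frac{h(\alpha)}{h(\alpha)+d(\alpha\|\beta)},
\]
where $h$ and $d$ are the entropy and divergence rates of the partial sums of
the series. When there are no exact overlaps, $h$ and $d$ are the Shannon entropy
and the Kullback-Leibler divergence, and we prove that $\mu_\beta$ obeys the
entire multifractal formalism, including its decreasing branch. For each fixed
$\Sigma$, the same conclusions hold for all $\lambda$ with $\dimH F<1$ outside a
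set of dimension $0$. The formula can fail, even under exponential separation,
if some of the contractions reverse orientation.
\end{abstract}

\section{Introduction}\label{se:1}

Let $\Sigma$ be a finite alphabet with at least two letters. The constructive
Billingsley dimensions $\dim^\beta(S)$ and $\Dim^\beta(S)$ of a sequence
$S\in\Sigma^\infty$ compare the Kolmogorov complexities of its prefixes with
their self-informations under a probability measure $\beta$ on $\Sigma$. Lutz and
Mayordomo \cite{LM} introduced these dimensions in order to analyze points in
self-similar fractals. Lutz \cite{Lutz} then proved that
\begin{equation}\label{eq:lutz}
 \dim^\beta(R)=\Dim^\beta(R)=\frac{\CH(\alpha)}{\CH(\alpha)+\D(\alpha\|\beta)}
\end{equation}
for computable, positive $\alpha$ and $\beta$ and every $\alpha$-random $R$.
Here $\CH$ is Shannon entropy and $\D$ is Kullback-Leibler divergence.

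This paper asks whether \eqref{eq:lutz} survives the passage from a sequence to
the point of a fractal that it addresses, when the pieces of the fractal overlap.
Take the letters of $\Sigma$ to be real numbers, fix $0<\lambda<1$, and put
\[
 \pi(S)=\sum_{i\ge0}S_i\lambda^i,\qquad F=\pi(\Sigma^\infty),\qquad
 \chi=\log\frac1\lambda .
\]
Drawing the digits independently according to $\beta$ gives a self-similar measure
$\mu_\beta$ on $F$. The {\it local dimension} of a measure $\mu$ at $x$ is
\[
 \dim_{\rm loc}(\mu,x)=\lim_{r\to0}\frac{\log\mu(B(x,r))}{\log r},
\]
if this limit exists. For points we use the analogs
\begin{equation}\label{eq:dims}
 \dim^{\mu}(x)=\liminf_{n\to\infty}\frac{\K_n(x)}{-\log\mu(B(x,2^{-n}))},\qquad
 \Dim^{\mu}(x)=\limsup_{n\to\infty}\frac{\K_n(x)}{-\log\mu(B(x,2^{-n}))}
\end{equation}
of the Billingsley dimensions, where $\K_n(x)$ is the least Kolmogorov complexity
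of a rational at distance less than $2^{-n}$ from $x$.

If the pieces $a+\lambda F$, $a\in\Sigma$, are disjoint, then balls behave like
cylinders and \eqref{eq:lutz} transfers at once. If they overlap, a ball about
$\pi(R)$ meets cylinders unrelated to $R$. The case $\alpha=\beta$ is then the
problem of the dimension of $\mu_\beta$. Hochman \cite{Hoch} solved it under
exponential separation, and Rapaport \cite{Rap} solved it for algebraic
contraction ratios in the absence of exact overlaps. A general solution, which we
do not use, is announced in \cite{OAI}. The case $\alpha\ne\beta$ has a difficulty
of its own. A {\it single} unrelated cylinder can have exponentially more
$\beta$-mass than the cylinder of $R$, so knowing that a ball meets few cylinders
does not determine its mass. Jordan, Shmerkin, and Solomyak
\cite[Theorem 3.1]{JSS} treated this case for Bernoulli convolutions, for almost
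every $\lambda$ in a range where transversality is available.

We work with individual systems. Call $(\lambda,\Sigma)$ {\it admissible} if at
least one of the following holds.
\begin{itemize}
\item[(A)] $\lambda$ is algebraic and has no Galois conjugate of modulus $1$.
\item[(S)] The system $(\lambda,\Sigma-\Sigma)$ is exponentially separated
(see Section \ref{se:2}).
\end{itemize}
Condition (A) includes every rational $\lambda$ and says nothing about the digits.
It allows exact overlaps, and it allows distinct cylinders to be
superexponentially close, a phenomenon discovered in \cite{Baker,BK}. Condition
(S), which is the easier case, holds for each fixed $\Sigma$ and all $\lambda$
outside a set of Hausdorff dimension $0$ \cite[Theorem 1.8]{Hoch}.

Let $\alpha_n$ be the distribution of the partial sum $\sum_{i<n}R_i\lambda^i$
when the digits are drawn according to $\alpha$, and define
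\begin{equation}\label{eq:rates}
 h(\alpha)=\lim_{n\to\infty}\frac{\CH(\alpha_n)}n,\qquad
 d(\alpha\|\beta)=\lim_{n\to\infty}\frac{\D(\alpha_n\|\beta_n)}n .
\end{equation}
Our first main theorem (Theorem \ref{th:main}) concerns admissible systems with
$\dimH F<1$ and positive $\alpha$ and $\beta$. It states that
\begin{equation}\label{eq:loc}
 \dim_{\rm loc}(\mu_\beta,\pi(R))=\frac{h(\alpha)+d(\alpha\|\beta)}{\chi}
\end{equation}
for $\alpha$-almost every $R$. If the data are computable, then every
$\alpha$-random $R$ satisfies \eqref{eq:loc} and the {\it divergence formula}
\begin{equation}\label{eq:div}
 \dim^{\mu_\beta}(\pi(R))=\Dim^{\mu_\beta}(\pi(R))
 =\frac{h(\alpha)}{h(\alpha)+d(\alpha\|\beta)}.
\end{equation}
Thus only exact overlaps affect these quantities. If there are none, the
right-hand sides of \eqref{eq:div} and \eqref{eq:lutz} are equal.

Letting $\alpha$ vary in \eqref{eq:loc} leads to the multifractal spectrum of
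$\mu_\beta$. The {\it multifractal formalism} is the assertion that
\begin{equation}\label{eq:mf}
 \dimH\{x:\dim_{\rm loc}(\mu_\beta,x)=a\}=\inf_{q\in\R}\bigl(aq-T(q)\bigr),
 \qquad T(q)=\frac{\log\sum_{c\in\Sigma}\beta(c)^q}{\log\lambda},
\end{equation}
where the value $-\infty$ means that the set is empty. It is classical under the
open set condition \cite{CM,AP}. Under exponential separation, with
$|\Sigma|\lambda<1$, work of Shmerkin \cite{Shm} and of Barral and Feng \cite{BF}
gives the increasing branch of \eqref{eq:mf}, which corresponds to $q>0$. The
decreasing branch consists of points with unusually light neighborhoods, which
one heavy cylinder can spoil. B\'ar\'any, Simon, and \'Spiewak \cite{BSS}
obtained this branch for almost every choice of the digits, also for unequal
contraction ratios.

Our second main theorem (Theorem \ref{th:mf}) proves all of \eqref{eq:mf} for
{\it every} admissible system with $|\Sigma|\lambda<1$ and no exact overlaps, and
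every positive $\beta$. It also shows that $T$ is the $L^q$ spectrum of
$\mu_\beta$ for all real $q$. For example, it applies to $\Sigma=\{0,1,3\}$ with
$\lambda=3/10$, and to $\Sigma=\{0,1,t\}$ with $\lambda=1/4$ and any irrational $t$.

One might expect exponential separation and small dimension to imply
\eqref{eq:loc} for all self-similar measures on the line. Our third main theorem
(Theorem \ref{th:ex}) refutes this with four maps whose ratios are $\pm1/b$,
for any integer $b\ge5$.

The proof of \eqref{eq:loc} has two parts. A counting argument in the difference
system, built on Shmerkin's flattening theorem, reduces the problem to cylinders
that differ from the cylinder of $R$ by one fixed translation. A rigidity lemma
then shows that a fixed translation cannot make typical cylinders heavier. This
lemma uses the order of the real line, and the third theorem shows that some use
of orientation is unavoidable.

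We do not treat unequal contraction ratios, inadmissible systems, or the case
$\dimH F=1$. Some restriction on dimension is needed. If $|\Sigma|\lambda>1$ and
there are no exact overlaps, then \eqref{eq:loc} is false for uniform
$\alpha=\beta$, since its right-hand side exceeds $1$.

\section{Preliminaries}\label{se:2}

Logarithms are base $2$, and balls are closed. A probability measure on $\Sigma$
is {\it positive} if every letter has positive probability. We use the same symbol
for its products on $\Sigma^n$, $\Sigma^\infty$, and $\Sigma^\Z$. Randomness is
Martin-L\"of randomness. We write $S[i,j)=S_i\cdots S_{j-1}$, and we define
$\pi(w)=\sum_{i<|w|}w_i\lambda^i$ for finite strings $w$.

A system $(\lambda,\Sigma)$ has an {\it exact overlap} if $\pi(u)=\pi(v)$ for
distinct strings $u,v$ of equal length. It is {\it exponentially separated} if
there is a $c>0$ such that, for infinitely many $n$, all distinct
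$u,v\in\Sigma^n$ satisfy $|\pi(u)-\pi(v)|\ge c^n$. The least such distance is
nonincreasing in $n$. Hence exponential separation excludes exact overlaps, and it
passes to $(\lambda^k,\Gamma)$ for every $\Gamma\subseteq\pi(\Sigma^k)$.

Translating $\Sigma$ only translates the measures under discussion, so we assume
through Section \ref{se:6} that $\min\Sigma=0$. Then $F\subseteq[0,\kappa]$, where
$\kappa=\max\Sigma/(1-\lambda)$. Put
\[
 C_n=\pi(\Sigma^n),\qquad \Delta=\Sigma-\Sigma,\qquad
 \Delta_n=C_n-C_n=\pi(\Delta^n),\qquad s=\lim_{n\to\infty}\frac{\log|C_n|}{n\chi}.
\]
The limit exists by submultiplicativity, and $C_n\subseteq\Delta_n$.

For positive $\beta$, let $\J_\beta(w)=-\log\beta_{|w|}(\pi(w))$. Then
\begin{equation}\label{eq:sub}
 \J_\beta(uv)\le\J_\beta(u)+\J_\beta(v),\qquad
 0\le\J_\beta(w)\le|w|\max_{a\in\Sigma}\log\frac1{\beta(a)}.
\end{equation}
By Fekete's lemma we may define
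\[
 \gamma(\alpha,\beta)=\lim_{n\to\infty}\frac1n\sum_{w\in\Sigma^n}\alpha(w)\J_\beta(w)
 =\inf_n\frac1n\sum_{w\in\Sigma^n}\alpha(w)\J_\beta(w).
\]
The sum is $\CH(\alpha_n)+\D(\alpha_n\|\beta_n)$. Thus, for positive $\alpha$ and
$\beta$, the limits \eqref{eq:rates} exist and
\[
 \gamma(\alpha,\beta)=h(\alpha)+d(\alpha\|\beta).
\]
Moreover $h(\alpha)>0$. Indeed, $(\lambda^k,\Sigma)$ has no exact overlaps for
large $k$, and conditioning on the digits whose positions are not multiples of $k$
gives $h(\alpha)\ge\CH(\alpha)/k$.

For $q>1$ and a finite measure $\eta$ on $\R$, put
\[
 \|\eta\|_r=\Bigl(\sum_{j\in\Z}\eta\bigl([jr,(j+1)r)\bigr)^q\Bigr)^{1/q},\qquad
 \tau_\eta(q)=\liminf_{r\to0}\frac{\log\|\eta\|_r^q}{\log r}.
\]
The {\it $L^q$ spectrum} $\tau_\eta$ is concave. For a random variable $X$ we let
$\|X\|_r$ be the norm of its law. We use the following case of Shmerkin's
flattening theorem, which needs no separation hypothesis.

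\begin{theorem}[{Shmerkin \cite[Theorem 5.1]{Shm}}]\label{th:shm}
Let $\mu$ be the self-similar measure given by a ratio $0<\lambda<1$, a finite set
of at least two real digits, and positive probabilities. Suppose that $\tau_\mu$ is
differentiable at $q>1$ and that $\tau_\mu(q)<q-1$. For each $\sigma>0$ there is an
$\epsilon>0$ such that the following holds for all small $r$. If $\rho$ is a
probability measure on $[0,1]$ giving mass at most $r^\sigma$ to every interval of
length $r$, then $\|\rho*\mu\|_r^q\le r^{\tau_\mu(q)+\epsilon}$.
\end{theorem}

We also use Yuzvinskii's entropy formula. Identify two-sided sequences with formal
series $\sum_{j\in\Z}x_jt^j$.

\begin{theorem}[{see \cite[Theorem 3.1]{LSW}}]\label{th:yuz}
For nonzero $f\in\Z[t]$, the shift on the compact group
$X_f=\{x\in(\R/\Z)^\Z:fx=0\}$, whose dual is $\Z[t^{\pm1}]/(f)$, has topological
entropy $\log M(f)$. Here $M(f)$ is the Mahler measure of $f$.
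\end{theorem}

\section{Counting without separation}\label{se:3}

In this section $\Gamma$ is a finite set of at least two reals, and
$(\lambda,\Gamma)$ has no exact overlaps. We assume that $\lambda$ is algebraic or
that $(\lambda,\Gamma)$ is exponentially separated. Our goal is Corollary
\ref{co:weights}. In the separated case, Theorem \ref{th:lq} below is Shmerkin's
\cite[Theorem 6.2]{Shm}. In the algebraic case it is an $L^q$ counterpart, for
equal ratios, of Rapaport's theorem \cite{Rap}. We begin by observing that
distances between cylinders, however small, occupy few scales.

\begin{lemma}\label{le:scales}
Let $\mathcal L_L$ be the set of integers $\ell\ge1$ such that some distance between
points of $\pi(\Gamma^L)$ lies in $(\lambda^{(\ell+1)L},\lambda^{\ell L}]$. There is
an $m\ge1$ such that $|\mathcal L_L|\le m$ for infinitely many $L$.
\end{lemma}

\begin{proof}
This is immediate under exponential separation, so let $\lambda$ be algebraic.
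Choose a basis of the $\Q(\lambda)$-span of $\Gamma$ in which all the digits have
coordinates in $\Z[\lambda]$, and let $D$ be its size. The coordinates of a
difference of two points of $\pi(\Gamma^L)$ are integer polynomials in $\lambda$ of
degree $L+O(1)$ with bounded coefficients.

Any $D+1$ nonzero differences are linearly dependent over $\Q(\lambda)$. By Cramer's
rule they satisfy a nontrivial relation whose nonzero coefficients are, up to sign,
minors of their coordinate matrix. These minors are integer polynomials in $\lambda$
of degree $O(L)$ with coefficients of size $L^{O(1)}$. By Liouville's inequality the
nonzero ones have moduli in $[A^{-L},A^L]$, where $A$ does not depend on $L$. The
two largest differences occurring in the relation therefore have ratio at most
$DA^{2L}$ in modulus. Hence there is a constant $m_0$ such that, among any $D+1$
elements of $\mathcal L_L$, two differ by at most $m_0$. This bounds
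$|\mathcal L_L|$.
\end{proof}

We record two properties of the norms $\|\cdot\|_r$. First, if $|X-X'|\le Ar$,
then $\|X\|_r\le C\|X'\|_r$, where $C$ depends only on $A$. Second, let $r\le1/2$,
and let $Y_0,\dots,Y_{n-1}$ be bounded by $A$. Suppose that the conditional law of
$Y_i$, given some $\sigma$-field for which $Y_0,\dots,Y_{i-1}$ are measurable,
always has $\|\cdot\|_r$-norm at most $b_i$. Then
\begin{equation}\label{eq:chain}
 \Bigl\|\sum_{i<n}r^iY_i\Bigr\|_{r^n}\le C^n\prod_{i<n}b_i,
\end{equation}
where again $C$ depends only on $A$. To see this, condition on the grid interval $I$
of length $r^i$ that contains $\sum_{j<i}r^jY_j$. By the triangle inequality, the
conditional law of $\sum_{j\le i}r^jY_j$ has $\|\cdot\|_{r^{i+1}}$-norm at most
$2b_i$. It is supported within $Ar^i$ of $I$, so these laws have bounded overlap as
$I$ varies. Induction on $i$ gives \eqref{eq:chain}.

\begin{theorem}\label{th:lq}
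Let $p$ be a positive probability measure on $\Gamma$, let $\mu$ be its self-similar
measure, and let $T(q)=\log\sum_ap(a)^q/\log\lambda$. Then
$\tau_\mu(q)\ge\min\{q-1,T(q)\}$ for all $q>1$.
\end{theorem}

\begin{proof}
We split each block of digits into a coarse value and a small remainder, and we
postpone drawing the remainder until the scale at which it becomes visible.

Suppose that the inequality fails at $q$. By concavity and continuity we may assume
that $\tau_\mu$ is differentiable there. Write $\tau=\tau_\mu(q)$ and $T=T(q)$, take
$m$ from Lemma \ref{le:scales}, and put
\[
 \sigma=\frac{T-\tau}{2m(q-1)}.
\]
Let $\epsilon\le(T-\tau)/2$ be given by Theorem \ref{th:shm} for the exponent
$\min\{\sigma,1\}/2$, and put $\epsilon'=\epsilon/(3(m+1))$. Choose a large $L$ with
$|\mathcal L_L|\le m$, and let $r=\lambda^L$. We may assume that
$\|\mu\|_r^q\le r^{\tau-\epsilon'}$. Constants $C$ below do not depend on $L$.

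Let $\nu$ be the law of $\pi(w)$ for $w\in\Gamma^L$ drawn according to $p$. Since
there are no exact overlaps, $\sum_x\nu(x)^q=r^T$. For an atom $x$, put
$P_\ell(x)=\nu(B(x,r^\ell))$. Give $x$ {\it type} $0$ if
$P_1(x)\le r^{-m\sigma}\nu(x)$. Note that $P_\ell(x)=\nu(x)$ for large $\ell$, and
that $P_{\ell+1}(x)=P_\ell(x)$ for all $\ell\ge1$ outside $\mathcal L_L$. Every atom
not of type $0$ therefore satisfies
\begin{equation}\label{eq:type}
 P_{\ell+1}(x)\le r^\sigma P_\ell(x)
\end{equation}
for some $\ell\in\mathcal L_L$, and we choose one such $\ell$ as its type. Let
$\nu^\ell$ be the restriction of $\nu$ to the atoms of type $\ell$. Then
\begin{equation}\label{eq:type0}
 \|\nu^0\|_r^q\le\sum_{x\text{ of type }0}\nu(x)P_1(x)^{q-1}
 \le r^{T-m\sigma(q-1)}\le r^{\tau+\epsilon}.
\end{equation}

Now fix $\ell\in\mathcal L_L$. For a grid interval $J=[x_J,x_J+r^\ell)$, let $J^*$ be
the union of $J$ and its two neighbors. By \eqref{eq:type}, $\nu^\ell|_J$ gives mass
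at most $r^\sigma\nu(J^*)$ to each interval of length $r^{\ell+1}$. When
$\nu(J^*)>0$, rescale $\nu^\ell|_J/\nu(J^*)$ to $[0,1]$ and add a multiple of
Lebesgue measure to obtain a probability measure $\rho_J$. It gives mass at most
$r^\sigma+r$ to intervals of length $r$, so
\begin{equation}\label{eq:flat}
 \|\rho_J*\mu\|_r^q\le r^{\tau+\epsilon}.
\end{equation}
Draw $X=x_J$ with probability $\nu(J^*)/3$, and then draw $U$ according to $\rho_J$.
The measure $\nu^\ell$ is at most $3$ times the law of $X+r^\ell U$. Also, $X$ can be
coupled to within $2r$ of a sample of $\nu$, and hence to within $O(r)$ of a sample
of $\mu$.

In a sequence of $n$ atoms of $\nu$, some type occurs at least $n/(m+1)$ times. So
the law of $\sum_{i<n}r^ix_i$, for independent $x_i$ with law $\nu$, is dominated by
a sum of at most $(m+1)2^n$ measures $\eta_{\ell,G}$. Here
$G\subseteq\{0,\dots,n-1\}$ has size at least $n/(m+1)$, and $\eta_{\ell,G}$ is
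obtained by replacing $\nu$ with $\nu^\ell$ at the positions in $G$. We claim that
\begin{equation}\label{eq:eta}
 \|\eta_{\ell,G}\|_{r^n}^q\le C^n\,r^{(\tau-\epsilon')n+\epsilon(|G|-\ell)}.
\end{equation}
For $\ell=0$ this follows from \eqref{eq:chain} and \eqref{eq:type0} after
normalizing $\nu^0$.

For $\ell\ge1$, the measure $\eta_{\ell,G}$ is at most $3^n$ times the law of
$\sum_{i<n}r^i(X_i+r^\ell U_i)$. The pairs $(X_i,U_i)$ are independent. They are
copies of $(X,U)$ for $i\in G$, and otherwise $X_i$ has law $\nu$ and $U_i=0$. Put
$U_i=0$ for $i<0$. Up to an error of $2r^n$, the sum equals
\[
 \sum_{i<n}r^iY_i,\qquad\text{where } Y_i=X_i+U_{i-\ell}.
\]
Condition on $X_j$ for $j<i$ and on $U_j$ for $j<i-\ell$. Then $X_i$ and
$U_{i-\ell}$ are independent, and $X_i$ keeps its law. If $i-\ell\in G$, then
$U_{i-\ell}$ has one of the laws $\rho_J$, so by \eqref{eq:flat} the conditional law
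of $Y_i$ satisfies $\|\cdot\|_r^q\le Cr^{\tau+\epsilon}$. This happens for at least
$|G|-\ell$ values of $i<n$. For the others the bound is $Cr^{\tau-\epsilon'}$. Now
\eqref{eq:chain} gives \eqref{eq:eta}.

Summing over $\ell$ and $G$ and letting $n\to\infty$ with $L$ fixed, we obtain
\[
 \tau\ge\tau-\epsilon'+\frac{\epsilon}{m+1}-\frac{\log C}{L\chi}.
\]
This is false for large $L$.
\end{proof}

\begin{corollary}\label{co:weights}
For every $\phi:\Gamma\to[0,\infty)$ we have, uniformly over intervals $I$ of length
$\lambda^n$,
\[
 \sum_{w\in\Gamma^n,\ \pi(w)\in I}\ \prod_{i<n}\phi(w_i)
 \le2^{o(n)}\max\Bigl\{\lambda\sum_a\phi(a),\ \max_a\phi(a)\Bigr\}^n .
\]
\end{corollary}

\begin{proof}
Discard the digits of weight $0$. The claim is trivial if at most one digit remains.
Otherwise we may scale $\phi$ to a probability measure $p$. The left-hand side is
then $O(\|\mu\|_{\lambda^n})$. By Theorem \ref{th:lq} this is at most
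$2^{o(n)}\max\{\lambda,\max p\}^{n(q-1)/q}$ for every $q>1$.
\end{proof}

\section{Carries and rigidity}\label{se:4}

We return to an admissible system $(\lambda,\Sigma)$. For a bounded two-sided real
sequence $u$, define its {\it tails} by
\[
 \pi_j(u)=\sum_{i\ge0}\lambda^iu_{j+i}\qquad(j\in\Z).
\]

Suppose that (A) holds. Choose a basis $b_1,\dots,b_D$ of the $\Q(\lambda)$-span of
$\Sigma$ such that $\Sigma$ lies in $\Lambda=\bigoplus_k\Z[\lambda^{\pm1}]b_k$. Let
$\mathcal U$ be the group of sequences $u:\Z\to\Lambda$ that take finitely many
values. Call $u\in\mathcal U$ {\it null} if its sequence of tails is also in
$\mathcal U$. Equivalently, $u_j=z_j-\lambda z_{j+1}$ for some sequence
$z\in\mathcal U$ of ``carries,'' in which case $z_j=\pi_j(u)$. For example, a finite
string $u$ over $\Lambda$ with $\pi(u)=0$ becomes null when extended by zeros.

Let $f\in\Z[t]$ be the primitive minimal polynomial of $\lambda$. The evaluation map
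$P\mapsto\sum_kP^{(k)}(\lambda)b_k$ takes $\Z[t^{\pm1}]^D$ onto $\Lambda$, and its
kernel is $f\Z[t^{\pm1}]^D$ by Gauss's lemma. A {\it lift} of $u\in\mathcal U$ is a
series $\tilde u=\sum_jt^jP_j$ in which $P_j$ evaluates to $u_j$ and only finitely
many distinct $P_j$ occur. Its coefficients are bounded and lie in $\Z^D$.

Since $f$ has no root on the unit circle, $1/f$ has a Laurent expansion there whose
$j$th coefficient is $O(\varrho^{|j|})$ for some $\varrho<1$. Multiplication by this
series inverts multiplication by $f$ on bounded series. Two lifts of $u$ differ by
$f$ times a bounded integer series, so
\[
 \xi(u)=\tilde u/f \bmod 1
\]
defines a homomorphism $\xi:\mathcal U\to X_f^D$ that commutes with the shift. This
is the homoclinic coding of algebraic dynamics \cite{ES}. The finiteness of the set
of carries in the next lemma is familiar from numeration systems \cite{Fr}, and
\cite[Proposition 5.1]{BF} is a related statement. We need a version that permits
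one large entry.

\begin{lemma}\label{le:carry}
Assume {\rm(A)}.
\begin{enumerate}
\item A sequence $u\in\mathcal U$ is null if and only if $\xi(u)=0$.
\item For each finite $\Gamma\subseteq\Lambda$ there are a finite $Z\subseteq\Lambda$
and a constant $A$ with the following property. If $u$ is null, $u_j\in\Gamma$ for
$j\ne0$, and $u_0$ is a sum of at most $Q\ge1$ elements of $\Gamma$, then
$\pi_j(u)\in Z$ for all $j\le-A\log(2Q)$. In particular, all tails of a null
$u\in\Gamma^\Z$ lie in $Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $u_j=z_j-\lambda z_{j+1}$ and that $\sum_jt^jP_j$ is a lift of $z$. Then
$\sum_jt^j(P_j-tP_{j+1})=0$ is a lift of $u$, so $\xi(u)=0$.

Conversely, suppose that a lift $\sum_it^iP_i$ of $u$ equals $fV$, where
$V=\sum_iV_it^i$ is a bounded integer series. For each $j$ put
\[
 B_j=\sum_{i\ge j}t^iP_i-f\sum_{i\ge j}V_it^i=f\sum_{i<j}V_it^i-\sum_{i<j}t^iP_i .
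\]
The two expressions show that $t^{-j}B_j$ is a vector of Laurent polynomials with
bounded exponents. Its coefficients are bounded in terms of the $P_i$ and $V_i$ with
$i=j+O(1)$. Evaluating the first expression at $\lambda$ shows that $t^{-j}B_j$
evaluates to $\pi_j(u)$. This proves part 1.

For part 2, take the $P_i$ with $i\ne0$ from a finite set that depends only on
$\Gamma$, and let $P_0$ be a sum of at most $Q$ members of this set. Then
$|V_i|\le C+CQ\varrho^{|i|}$. For suitable $A$ and all $j\le-A\log(2Q)$, it follows
that $t^{-j}B_j$ lies in a finite set that depends only on $\Gamma$. The last
assertion follows by taking $Q=1$ and shifting $u$.
\end{proof}

Under (A), we fix such a set $Z$ for $\Gamma=\Delta-\Delta$, enlarged so that
$0\in Z=-Z$. If only (S) holds, we put $Z=\{0\}$.

\begin{lemma}\label{le:count}
Let $(\lambda,\Sigma)$ be admissible.
\begin{enumerate}
\item $\dimH F=\min\{1,s\}$.
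\item Suppose that functions $\phi_n:\Delta_n\to[0,1]$ satisfy
\begin{equation}\label{eq:submult}
 \phi_{m+n}(c)\le\sum_{c'+\lambda^mc''=c}\phi_m(c')\phi_n(c''),
\end{equation}
and that $\sum_c\phi_k(c)\le\lambda^{-k}$ for all large $k$. Then
$\sum_{c\in I}\phi_n(c)\le2^{o(n)}$ uniformly over intervals $I$ of length $\lambda^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a large $k$ with $\lambda^k<1/2$. We first color $\Delta_k$ with $|Z|$ colors so
that a sequence $(c_i)\in\Delta_k^n$ is determined by its colors and its sum
$\sum_i\lambda^{ki}c_i$. Under (S) the sum suffices. Under (A), join distinct
$c,c'\in\Delta_k$ if $\lambda^{-k}(c-c')\in Z$. All degrees are less than $|Z|$, so
there is a proper coloring. Suppose that two different sequences have the same sum.
Delete their common prefix, write both as strings over $\Delta$, and subtract. The
result is null, so its tail at $k$ lies in $Z$. Hence the first entries at which the
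sequences differ are joined, and they have different colors.

For part 1, the upper bound is clear. Let $\Gamma$ be a largest color class in $C_k$.
The system $(\lambda^k,\Gamma)$ has no exact overlaps, and its attractor lies in $F$.
Corollary \ref{co:weights} with equal weights and the mass distribution principle give
\[
 \dimH F\ge\min\Bigl\{1,\frac{\log(|C_k|/|Z|)}{k\chi}\Bigr\}.
\]
Now let $k\to\infty$.

For part 2 under (A), add to each $c\in\Delta_k$ a real number that depends only on
its color. Choose these numbers to be linearly independent over $\Q(\lambda)$ modulo
the span of $\Sigma$. Since $\lambda^k<1/2$, a sum in the new system determines its
sequence of colors, so the new system has no exact overlaps. Under (S), leave
$\Delta_k$ as it is. In both cases Corollary \ref{co:weights}, with ratio $\lambda^k$
and weights $\phi_k$, bounds the weight of each interval of length $\lambda^{kn}$ by
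$2^{o(n)}$.

For a fixed sequence of colors, the old and new sums differ by a constant. Hence
\eqref{eq:submult} gives $\sum_{c\in I}\phi_{kn}(c)\le|Z|^n2^{o(n)}$ whenever
$|I|\le\lambda^{kn}$. Passing from $kn$ to $kn+j$ with $j<k$ costs a factor of at most
$|\Delta_j|$. The exponential growth rate per digit is therefore at most
$(\log|Z|)/k$, and $k$ was arbitrary.
\end{proof}

From here through Section \ref{se:6} we assume that $\dimH F<1$, that is, $s<1$. Let
$t_n$ be the greatest number of points of $C_n$ in an interval of length $\lambda^n$.
Applying Lemma \ref{le:count} to the indicator functions of the sets $C_n$ gives
\begin{equation}\label{eq:tn}
 t_n=2^{o(n)}.
\end{equation}

We now come to the rigidity lemma. Assume (A), and let $e\in\Delta^\Z$. Call
$S'\in\Sigma^\Z$ an {\it $e$-partner} of $S\in\Sigma^\Z$ if $S'-S-e$ is null, so that
$S'$ results from adding $e$ to $S$ with carries. For such a pair, Lemma
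\ref{le:carry} gives
\begin{equation}\label{eq:partner}
 \pi_j(S')-\pi_j(S)\in\pi_j(e)+Z\qquad\text{for all }j,
\end{equation}
and conversely \eqref{eq:partner} implies that $S'$ is an $e$-partner of $S$. The
lemma is in the spirit of the results of Elekes, Keleti, and M\'ath\'e \cite{EKM} on
intersections of copies of a strongly separated self-similar set.

\begin{lemma}[rigidity]\label{le:rigid}
Assume {\rm(A)} and $s<1$. For every $e\in\Delta^\Z$ there is an $S\in\Sigma^\Z$ that
has no $e$-partner $S'$ with $\pi_0(S')\ne\pi_0(S)$.
\end{lemma}

\begin{proof}
Suppose that every $S$ has such a partner.

{\it Step 1: some positive multiple of $e$ is null.} The set $X=\xi(\Sigma^\Z)$ is
compact and shift invariant, and it contains $0$. If $\pi(S[0,n))=\pi(S'[0,n))$, then
$\xi(S)-\xi(S')$ is the image of a sequence in $\Delta^\Z$ that vanishes on $[0,n)$.
For $0\le j\le n$, its $j$th coordinate is thus within $C\varrho^{\min\{j,n-j\}}$ of
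$0$. It follows that $X$ has topological entropy at most $s\chi$.

Let $G=\{g\in X_f^D:X+g\subseteq X\}$. This is a closed subsemigroup of a compact
group, so it is a subgroup. It is shift invariant, it is contained in $X$, and by our
supposition it contains $\xi(e)$. Its dual $\widehat G$ is a finitely generated module
over $\Z[t^{\pm1}]/(f)=\Z[\lambda^{\pm1}]$. If $\widehat G$ contained a copy of this
ring, then $X_f$ would be a factor of $G$. By Theorem \ref{th:yuz} the entropy of $G$
would then be at least
\[
 \log M(f)=\log|f(0)|+\sum_{f(z)=0,\ |z|<1}\log\frac1{|z|}\ \ge\ \chi\ >\ s\chi,
\]
which is impossible. So $\widehat G$ is a torsion module.

Every nonzero ideal of $\Z[\lambda^{\pm1}]$ contains a nonzero integer. It has finite
index, because $f$ is nonzero modulo every prime. Hence $G$ is finite. With $N=|G|$ we
have $\xi(Ne)=0$, so $Ne$ is null.

{\it Step 2: adding $e$ and truncating repeatedly produces too many cylinders.} Let
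$S^{(0)}=0$. Given $S^{(i)}$ vanishing on $[0,\infty)$, choose a partner whose tail
$y_i$ at $0$ is nonzero. Let $S^{(i+1)}$ be this partner with its entries on
$[0,\infty)$ replaced by zeros. The digits and $\lambda$ are nonnegative, so
\[
 0<y_i\le\kappa .
\]
By the definition of a partner there is a $z^{(i)}\in Z^\Z$ with
$z^{(i)}_0=y_i-\pi_0(e)$ and
\[
 S^{(i+1)}_j-S^{(i)}_j=e_j+z^{(i)}_j-\lambda z^{(i)}_{j+1}\qquad(j<0).
\]
Let $Q$ be large and $1\le m\le Q$. Summing over $i<mN$ gives
\[
 S^{(mN)}_j=\zeta_j-\lambda\zeta_{j+1}\quad(j<0),\qquad\text{where }\
 \zeta_j=m\,\pi_j(Ne)+\sum_{i<mN}z^{(i)}_j .
\]
By Step 1 we have $\zeta\in\mathcal U$. The number
\[
 Y_m:=\zeta_0=\sum_{i<mN}y_i
\]
is a sum of at most $Q(N+1)$ elements of a fixed finite subset of $\Lambda$. Replace
the entry of $S^{(mN)}$ at $0$ by $Y_m$. The resulting sequence is null, with tails
$\zeta_j$ for $j\le0$ and $0$ for $j>0$. Lemma \ref{le:carry} now provides a finite set
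$Z'$ and a constant $A'$, both independent of $Q$ and $m$, such that
\begin{equation}\label{eq:walk}
 \pi\bigl(S^{(mN)}[-n,0)\bigr)+\lambda^nY_m\in Z'\qquad\text{for all }n\ge A'\log Q .
\end{equation}

Let $k$ be least with $\lambda^{-k}\ge QN\kappa$, and let
$n=k+\lceil A'\log Q\rceil$. At least $Q/|Z'|$ values of $m$ give the same element of
$Z'$ in \eqref{eq:walk}. The numbers $Y_m$ are strictly increasing and lie in
$(0,\lambda^{-k}]$. These values of $m$ therefore give at least $Q/|Z'|$ distinct
points of $C_n$ in an interval of length $\lambda^{n-k}$. But
$C_n=C_{n-k}+\lambda^{n-k}C_k$, so by \eqref{eq:tn} such an interval contains at most
\[
 (\kappa+2)\,t_{n-k}\,|C_k|=Q^{s+o(1)}
\]
points of $C_n$. Since $s<1$, this is a contradiction.
\end{proof}

\begin{corollary}\label{co:meet}
Assume {\rm(A)} and $s<1$, and let $\alpha$ be positive. Let $(S,S',e)$ be a stationary
process in which $S$ has law $\alpha$, $S$ is independent of $e$, and $S'$ is almost
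surely an $e$-partner of $S$. Then almost surely the set
$\{j:\pi_j(S')=\pi_j(S)\}$ is unbounded in both directions.
\end{corollary}

\begin{proof}
Let $\mathcal A$ be the set of pairs $(S,e)$ for which $S$ has an $e$-partner whose
tail differs from that of $S$ at every $j$. This set is shift invariant and analytic,
hence measurable. By \eqref{eq:partner}, the condition on the partner is that each
difference of tails lies in the finite set $(\pi_j(e)+Z)\setminus\{0\}$. Each section
$\mathcal A_e$ is therefore closed. It is a proper subset of $\Sigma^\Z$ by Lemma
\ref{le:rigid}. Since $\alpha$ is positive, $\alpha(\mathcal A_e)<1$.

In the product of a mixing system with any measure-preserving system, an invariant set
depends, up to measure zero, only on the second coordinate. So
$\alpha(\mathcal A_e)=0$ for almost every $e$, and the set in question is almost surely
nonempty. A nonempty stationary random subset of $\Z$ is almost surely unbounded in both
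directions.
\end{proof}

\section{The divergence formula}\label{se:5}

Throughout this section $(\lambda,\Sigma)$ is admissible, $\dimH F<1$, the measures
$\alpha$ and $\beta$ are positive, and $\gamma=\gamma(\alpha,\beta)$. We first show that
one translation cannot help.

\begin{lemma}\label{le:one}
For every $\epsilon>0$ there is a $\delta>0$ such that, for all large $n$ and all
$c\in\R$, the set
\[
 E_n(c)=\{w\in\Sigma^n:\beta_n(\pi(w)+c)\ge2^{-n(\gamma-\epsilon)}\}
\]
satisfies $\alpha(E_n(c))\le2^{-\delta n}$.
\end{lemma}

\begin{proof}
Otherwise there are numbers $c=c(n)$ with $\alpha(E_n(c))=2^{-o(n)}$ along a sequence
of $n$. Then $c\in\Delta_n$, and we fix $e^{(n)}\in\Delta^n$ with $\pi(e^{(n)})=c$. Draw
$w$ from $\alpha$ conditioned on $E_n(c)$. Then draw $w'\in\Sigma^n$ from $\beta$
conditioned on $\pi(w')=\pi(w)+c$. Extend $(w,w',e^{(n)})$ by zeros, and shift it by a
uniformly random element of $[0,n)$. Along a subsequence, the result converges in law to
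a stationary process $(S,S',e)$.

The divergence of the law of $w$ from $\alpha$ is $o(n)$. Divergence from a product
measure is superadditive over disjoint blocks. By Pinsker's inequality, for fixed $M$,
the law of $w[j,j+M)$ is thus within $o(1)$ of $\alpha$ for all but $o(n)$ values of $j$.
Since $e^{(n)}$ is not random, $S$ has law $\alpha$ and is independent of $e$.

Under (A), the sequence $w'-w-e^{(n)}$ is null, so all its tails lie in $Z$. This is a
closed condition, so $S'$ is an $e$-partner of $S$ and Corollary \ref{co:meet} applies.
Under (S), we have $w'=w+e^{(n)}$, and hence $S'=S+e$. Independence and positivity then
give $\Sigma+e_0\subseteq\Sigma$ almost surely, so $S'=S$. In both cases the tails of $S$
and $S'$ almost surely agree on a set that is unbounded in both directions.

Say that $v'\in\Sigma^M$ {\it matches} $v\in\Sigma^M$ if $\pi(v'[i,j))=\pi(v[i,j))$ for
some $0\le i\le\sqrt M$ and $M-\sqrt M\le j\le M$. Agreement of the tails at $i$ and at
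$j$ implies such an equation. By stationarity, the probability that $S'[0,M)$ matches
$S[0,M)$ therefore tends to $1$ as $M\to\infty$. On the other hand, \eqref{eq:sub} and a
sum over $i$ and $j$ give
\begin{equation}\label{eq:match}
 \beta\{v':v'\text{ matches }v\}\le2^{-\J_\beta(v)+O(\sqrt M)}.
\end{equation}

For random strings $v,v'$ of the same fixed length, put
\[
 \Phi(v,v')=\E\log\frac1{\beta(v')}-\CH(v'\mid v).
\]
This is the mean divergence from $\beta$ of the conditional law of $v'$ given $v$. It is
nonnegative, it is convex and continuous in the joint law, and it is superadditive over
partitions into blocks. By the choice of $w$ and $w'$,
\[
 \Phi(w,w')=-\E\log\beta_n(\pi(w)+c)\le n(\gamma-\epsilon).
\]
Cut $[0,n)$ into blocks of length $M$, with two shorter end pieces, and average over the
$M$ possible offsets. This gives
\[
 \Phi(w,w')\ge\frac1M\sum_{j=0}^{n-M}\Phi\bigl(w[j,j+M),w'[j,j+M)\bigr).
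\]
By convexity and continuity we conclude that, for every $M$,
\begin{equation}\label{eq:small}
 \Phi\bigl(S[0,M),S'[0,M)\bigr)\le M(\gamma-\epsilon).
\end{equation}
For any probability measure $P$ and any event $A$, we have
$\D(P\|\beta)\ge P(A)\log(1/\beta(A))-1$. Apply this, conditionally on $S[0,M)$, to the
event of a match. By \eqref{eq:match} and the bound $0\le\J_\beta=O(M)$,
\[
 \Phi\bigl(S[0,M),S'[0,M)\bigr)\ge\E\,\J_\beta(S[0,M))-o(M)\ge M\gamma-o(M).
\]
This contradicts \eqref{eq:small}.
\end{proof}

The translation that takes a cylinder to a heavy neighbor may depend on the cylinder, and
exponentially many translations may be available. The next lemma handles them all.

\begin{lemma}\label{le:all}
For all $\epsilon,A>0$ there is a $\delta>0$ such that, for all large $n$ and every
interval $I$ of length at most $A\lambda^n$,
\[
 \alpha\{w\in\Sigma^n:\beta_n(\pi(w)+I)\ge2^{-n(\gamma-\epsilon)}\}\le2^{-\delta n}.
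\]
\end{lemma}

\begin{proof}
For $c\in\Delta_n$, let $p_n(c)=\alpha\{w\in\Sigma^n:\pi(w)+c\in C_n\}$. Splitting strings
into two parts shows that the functions $p_n$ satisfy \eqref{eq:submult}. So do their
powers $p_n^\theta$ for $0<\theta<1$. We have $\sum_cp_k(c)=|C_k|$ and
$p_k(c)\ge(\min\alpha)^k$. Therefore
\[
 \sum_{c\in\Delta_k}p_k(c)^\theta\le|C_k|(\min\alpha)^{-(1-\theta)k}.
\]
Since $s<1$, we can fix $\theta<1$ so that the right-hand side is at most $\lambda^{-k}$
for all large $k$. Lemma \ref{le:count} then gives
$\sum_{c\in I}p_n(c)^\theta\le2^{o(n)}$.

By \eqref{eq:tn}, the interval $\pi(w)+I$ contains at most $2^{\epsilon n/2}$ points of
$C_n$ when $n$ is large. Every $w$ in the set under consideration thus lies in $E_n(c)$
for some $c\in I\cap\Delta_n$, where $E_n(c)$ is defined with $\epsilon/2$ in place of
$\epsilon$. We have $\alpha(E_n(c))\le p_n(c)$, and $\alpha(E_n(c))\le2^{-\delta'n}$ for
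some $\delta'>0$ by Lemma \ref{le:one}. Hence
\[
 \sum_{c\in I\cap\Delta_n}\alpha(E_n(c))
 \le2^{-(1-\theta)\delta'n}\sum_{c\in I\cap\Delta_n}p_n(c)^\theta
 \le2^{-(1-\theta)\delta'n+o(n)}.\qedhere
\]
\end{proof}

\begin{theorem}[divergence formula]\label{th:main}
Let $(\lambda,\Sigma)$ be admissible with $\dimH F<1$, and let $\alpha$ and $\beta$ be
positive probability measures on $\Sigma$.
\begin{enumerate}
\item For every $\epsilon>0$, the $\alpha$-probability that
\[
 \Bigl|\frac1n\log\frac1{\mu_\beta(B(\pi(R),2^{-n}))}
 -\frac{h(\alpha)+d(\alpha\|\beta)}{\chi}\Bigr|>\epsilon
\]
decays exponentially in $n$. In particular, \eqref{eq:loc} holds for $\alpha$-almost every
$R$.
\item If $\lambda$, the digits, $\alpha$, and $\beta$ are computable, then \eqref{eq:loc}
and \eqref{eq:div} hold for every $\alpha$-random $R$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $x=\pi(R)$ and $W_n=\beta_n\bigl(B(\pi(R[0,n)),2\kappa\lambda^n)\bigr)$. Then
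\begin{equation}\label{eq:sandwich}
 2^{-\J_\beta(R[0,n))}\le\mu_\beta(B(x,\kappa\lambda^n))\le W_n .
\end{equation}
By Lemma \ref{le:all}, $W_n<2^{-n(\gamma-\epsilon)}$ except with exponentially small
probability. For the other side, fix $k$ with $\E\,\J_\beta(R[0,k))<k(\gamma+\epsilon/2)$,
and cut $R[0,n)$ into blocks of length $k$. By \eqref{eq:sub} and Hoeffding's inequality,
$\J_\beta(R[0,n))<n(\gamma+\epsilon)$ except with exponentially small probability. Part 1
follows by comparing radii.

For part 2, note that $\mu_\alpha$ and $\mu_\beta$ are computable and have no atoms. The
masses of $B(\pi(R),2^{-n})$ are thus computable from $R$ and $n$. For rational $a$, the
events that such a mass is greater than $2^{-an}$, or less than $2^{-an}$, are therefore
effectively open, uniformly in $n$. A random sequence belongs to only finitely many members
of a uniformly effectively open sequence of events with summable probabilities (a Solovay
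test \cite{DH}). So part 1 gives \eqref{eq:loc} for every $\alpha$-random $R$. Taking
$\beta=\alpha$, it also gives $\dim_{\rm loc}(\mu_\alpha,x)=h(\alpha)/\chi$. It remains to
show that $\K_n(x)/n\to h(\alpha)/\chi$.

Let $a>h(\alpha)/\chi$ be rational. The points $y\in2^{-n}\Z$ with
$\mu_\alpha(B(y,2^{1-n}))>2^{-an}$ can be enumerated from $n$, and there are $O(2^{an})$ of
them. For large $n$ they include a grid point nearest to $x$. So $\K_n(x)\le an+O(\log n)$.

Now let $0<a<a'<h(\alpha)/\chi$ be rational. The set of $x$ with $\K_n(x)\le an$ is covered
by $2^{an+1}$ balls of radius $2^{-n}$. The balls of $\mu_\alpha$-mass at most $2^{-a'n}$
have exponentially small total mass. Every point $x$ of the other balls satisfies
$\mu_\alpha(B(x,2^{1-n}))>2^{-a'n}$, so their union has exponentially small mass by part 1.
The events $\K_n(\pi(R))\le an$ thus form a Solovay test, and $\K_n(x)>an$ for all large $n$.
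\end{proof}

\section{The multifractal spectrum}\label{se:6}

For arbitrary real $q$, the $L^q$ spectrum of $\mu_\beta$ is defined by
\[
 \tau(q)=\liminf_{r\to0}\frac{\log\sup\sum_i\mu_\beta(B(x_i,r))^q}{\log r},
\]
where the supremum is over disjoint families of balls centered in $F$. For $q>1$ this agrees
with the definition in Section \ref{se:2}. Let $T$ be as in \eqref{eq:mf}, and put
\[
 T^*(a)=\inf_{q\in\R}(aq-T(q)),\qquad
 a_-=\frac{\log\max\beta}{\log\lambda},\qquad a_+=\frac{\log\min\beta}{\log\lambda}.
\]

\begin{theorem}[multifractal formalism]\label{th:mf}
Let $(\lambda,\Sigma)$ be admissible, with $|\Sigma|\lambda<1$ and no exact overlaps, and let
$\beta$ be positive. Then $\tau(q)=T(q)$ for all $q\in\R$. The set
\[
 F_a=\{x\in F:\dim_{\rm loc}(\mu_\beta,x)=a\}
\]
is nonempty exactly when $a\in[a_-,a_+]$, and its Hausdorff and packing dimensions then equal
$T^*(a)$.
\end{theorem}

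\begin{proof}
We begin with the upper bounds. Let $n$ be least with $\kappa\lambda^n\le r$. A ball of radius
$r$ centered in $F$ contains a cylinder of length $n$, and by \eqref{eq:tn} it meets only
$2^{o(n)}$ of them. Each such cylinder meets at most two balls of a disjoint family. Using the
contained cylinder when $q\le0$, and the heaviest cylinder met when $q>0$, we obtain
$\tau(q)\ge T(q)$.

Consider the points $x$ with $r^{a+\epsilon}\le\mu_\beta(B(x,r))\le r^{a-\epsilon}$ for all
$r<r_0$. They admit at most $r^{\tau(q)-aq-\epsilon|q|-o(1)}$ disjoint balls of radius $r$
centered among them. For each $\epsilon$, countably many such sets cover $F_a$. Hence, if $F_a$
is nonempty, its packing dimension satisfies
\begin{equation}\label{eq:upper}
 0\le\dim_{\rm P}F_a\le\inf_q(aq-\tau(q))\le T^*(a).
\end{equation}
Since $T^*=-\infty$ outside $[a_-,a_+]$, the set $F_a$ is empty there.

Now let $a\in[a_-,a_+]$. There is a probability measure $\alpha$ on $\Sigma$ with
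\[
 \CH(\alpha)+\D(\alpha\|\beta)=a\chi,\qquad\CH(\alpha)=T^*(a)\chi .
\]
Namely, take $\alpha$ proportional to $\beta^q$ if $a=T'(q)$, and take the limit as
$q\to\pm\infty$ at the endpoints. This $\alpha$ need not be positive, so choose positive
measures $\alpha^{(i)}\to\alpha$. As there are no exact overlaps,
$\gamma_i:=\gamma(\alpha^{(i)},\beta)\to a\chi$. Let $\delta_i$ be given by Lemma \ref{le:all}
for $\alpha^{(i)}$, $\epsilon=1/i$, and $A=4\kappa$.

Let $i=i(n)$ increase to infinity, and put $m=m(n)=\lceil n/i\rceil$. By \eqref{eq:tn}, if the
growth of $i$ is slow enough, then for all large $n$ the lemma applies to $\alpha^{(i)}$ at
length $m$, and
\begin{equation}\label{eq:slow}
 \lambda^m\le\tfrac12,\qquad(4\kappa+1)\,t_n\,2^{-\delta_im}\le n^{-2}.
\end{equation}
Cut the positions into consecutive blocks $[n,n+m(n))$, starting with $n=1$. Let $P$ be the
product measure that puts $R_0=0$ and uses $\alpha^{(i(n))}$ on the block that starts at $n$.

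Let $W_n$ be as in \eqref{eq:sandwich}, and let $v=R[n,n+m)$ be a block. Suppose that
$c'+\lambda^nc''$, with $c'\in C_n$ and $c''\in C_m$, contributes to $W_{n+m}$. Since
$\lambda^m\le1/2$, the point $c'$ contributes to $W_n$. There are at most $(4\kappa+1)t_n$ such
points $c'$. Also $c''\in\pi(v)+I_{c'}$, where $I_{c'}$ is an interval of length
$4\kappa\lambda^m$ determined by $c'$ and $R[0,n)$. Thus
\[
 W_{n+m}\le W_n\max_{c'}\beta_m(\pi(v)+I_{c'}).
\]
By Lemma \ref{le:all} and \eqref{eq:slow}, the maximum is less than $2^{-m(\gamma_i-1/i)}$
except with probability $n^{-2}$. The Borel-Cantelli lemma now shows that, almost surely,
$W_n\le\lambda^{an-o(n)}$ along the endpoints of the blocks. The strong law of large numbers
gives $\beta(R[0,n))=\lambda^{an+o(n)}$. Since the ratios of consecutive endpoints tend to $1$,
\eqref{eq:sandwich} shows that $\pi(R)\in F_a$ almost surely.

The strong law also gives $P(R[0,n))=2^{-n\CH(\alpha)+o(n)}$ almost surely. Restrict $P$ to a
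set of positive measure on which this holds uniformly, and project it by $\pi$. By
\eqref{eq:tn}, the projected measure gives mass at most $2^{-n\CH(\alpha)+o(n)}$ to each interval
of length $\lambda^n$. The mass distribution principle yields
$\dimH F_a\ge\CH(\alpha)/\chi=T^*(a)$.

Finally, take $a=T'(q)$, so that $T^*(a)=aq-T(q)$. Then \eqref{eq:upper} gives $\tau(q)\le T(q)$.
\end{proof}

\section{Failure of the formula with reflections}\label{se:7}

Fix an integer $b\ge5$, let $\lambda=1/b$, and put
\[
 N_1=1,\qquad N_{k+1}=2^{2^{N_k}},\qquad t=1+2\sum_{k\ge1}\lambda^{N_k}.
\]
On the alphabet $\Sigma=\{1,-1,t,-t\}$, consider the maps
\begin{equation}\label{eq:maps}
 \varphi_{\pm1}(x)=\lambda x\pm1,\qquad\varphi_{\pm t}(x)=-\lambda x\pm t .
\end{equation}
Their similarity dimension is $\log4/\log b<1$. In this section
$\varphi_w=\varphi_{w_0}\circ\cdots\circ\varphi_{w_{|w|-1}}$, the projection is
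$\pi(R)=\lim_n\varphi_{R[0,n)}(0)$, and $\mu_\beta$ is the image of $\beta$ under $\pi$.
Exponential separation refers to the points $\varphi_w(0)$.

\begin{theorem}\label{th:ex}
The system \eqref{eq:maps} is exponentially separated. Let $\alpha$ be positive, let
$\beta(a)=\alpha(-a)$ for $a\in\Sigma$, and suppose that $\beta\ne\alpha$. Then, for
$\alpha$-almost every $R$,
\[
 \liminf_{r\to0}\frac{\log\mu_\beta(B(\pi(R),r))}{\log r}\le\frac{\CH(\alpha)}{\chi}
 <\frac{\CH(\alpha)+\D(\alpha\|\beta)}{\chi}.
\]
\end{theorem}

\begin{proof}
For $w\in\Sigma^n$ we have $\varphi_w(0)=\lambda^{n-1}(A_w+tB_w)$, where $A_w$ and $B_w$ are
integers with $n$ base-$b$ digits from $\{0,\pm1\}$. These digits determine $w$. The number $t$
is irrational, since its base-$b$ expansion is not eventually periodic. Let $Q$ be a large
continued fraction denominator of $t$, and choose $n$ with $b^n\le Q<b^{n+1}$. By the best
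approximation property, $|A+tB|>1/(2Q)$ for all integer pairs $(A,B)\ne(0,0)$ with $|B|<Q$. So
the points $\varphi_w(0)$, $w\in\Sigma^n$, are $b^{-2n}/2$-separated. This holds for infinitely
many $n$.

Let $u_k$ be the string of $N_k+1$ ones. Let $v_k$ be the string of the same length that has $t$
at position $0$, has $1$ at positions $N_1,\dots,N_k$, and has $-1$ elsewhere. For all $x$,
\[
 \varphi_{v_k}(-x)-\varphi_{u_k}(x)=2\sum_{i>k}\lambda^{N_i}\in(0,3\lambda^{N_{k+1}}).
\]
Also, $\pi(-R)=-\pi(R)$ for every sequence $R$.

Write $N=N_{k+1}$. By the Borel-Cantelli lemma, almost every $R$ can be written, for all large
$k$, as $wu_kR'$ with $|wu_k|\le\sqrt N$. The sequence $S=wv_k(-R')$ then satisfies
$|\pi(S)-\pi(R)|\le3\lambda^N$, and it agrees with $-R$ after the first $\sqrt N$ positions.
Hence, for a constant $C$, almost surely
\[
 \mu_\beta(B(\pi(R),C\lambda^N))\ge\beta(S[0,N))=2^{o(N)}\alpha(R[0,N))
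 =2^{-N\CH(\alpha)+o(N)}.\qedhere
\]
\end{proof}

If the two negative ratios in \eqref{eq:maps} are replaced by $\lambda$, then the system satisfies
(A) and still has no exact overlaps. Theorem \ref{th:main} then gives the local dimension
$(\CH(\alpha)+\D(\alpha\|\beta))/\chi$ for the same digits and the same probabilities.

\begin{thebibliography}{99}

\bibitem{AP}
M.~Arbeiter and N.~Patzschke.
Random self-similar multifractals.
{\em Mathematische Nachrichten}, 181:5--42, 1996.

\bibitem{Baker}
S.~Baker.
Iterated function systems with super-exponentially close cylinders.
{\em Advances in Mathematics}, 379:107548, 2021.

\bibitem{BK}
B.~B\'ar\'any and A.~K\"aenm\"aki.
Super-exponential condensation without exact overlaps.
{\em Advances in Mathematics}, 379:107549, 2021.

\bibitem{BSS}
B.~B\'ar\'any, K.~Simon, and A.~\'Spiewak.
Universal projection theorems with applications to multifractal analysis and the
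dimension of every ergodic measure on self-conformal sets simultaneously.
Preprint, 2024.

\bibitem{BF}
J.~Barral and D.-J. Feng.
On multifractal formalism for self-similar measures with overlaps.
{\em Mathematische Zeitschrift}, 298:359--383, 2021.

\bibitem{CM}
R.~Cawley and R.~D. Mauldin.
Multifractal decompositions of Moran fractals.
{\em Advances in Mathematics}, 92:196--236, 1992.

\bibitem{DH}
R.~G. Downey and D.~R. Hirschfeldt.
{\em Algorithmic Randomness and Complexity}.
Springer, 2010.

\bibitem{ES}
M.~Einsiedler and K.~Schmidt.
Markov partitions and homoclinic points of algebraic $\Z^d$-actions.
{\em Proceedings of the Steklov Institute of Mathematics}, 216:259--279, 1997.

\bibitem{EKM}
M.~Elekes, T.~Keleti, and A.~M\'ath\'e.
Self-similar and self-affine sets: measure of the intersection of two copies.
{\em Ergodic Theory and Dynamical Systems}, 30:399--440, 2010.

\bibitem{Fr}
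C.~Frougny.
Representations of numbers and finite automata.
{\em Mathematical Systems Theory}, 25:37--60, 1992.

\bibitem{Hoch}
M.~Hochman.
On self-similar sets with overlaps and inverse theorems for entropy.
{\em Annals of Mathematics}, 180:773--822, 2014.

\bibitem{JSS}
T.~Jordan, P.~Shmerkin, and B.~Solomyak.
Multifractal structure of Bernoulli convolutions.
{\em Mathematical Proceedings of the Cambridge Philosophical Society},
151:521--539, 2011.

\bibitem{LSW}
D.~Lind, K.~Schmidt, and T.~Ward.
Mahler measure and entropy for commuting automorphisms of compact groups.
{\em Inventiones Mathematicae}, 101:593--629, 1990.

\bibitem{Lutz}
J.~H. Lutz.
A divergence formula for randomness and dimension (short version).
In {\em The Complexity of Simple Programs 2008}, EPTCS 1, 2009.
arXiv:0906.4162. Full version: arXiv:0811.1825.

\bibitem{LM}
J.~H. Lutz and E.~Mayordomo.
Dimensions of points in self-similar fractals.
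{\em SIAM Journal on Computing}, 38:1080--1112, 2008.

\bibitem{OAI}
OpenAI.
The entropy-rate dimension formula for self-similar measures on the line.
Preprint, github.com/openai/math, 2026.

\bibitem{Rap}
A.~Rapaport.
Proof of the exact overlaps conjecture for systems with algebraic contractions.
{\em Annales Scientifiques de l'\'Ecole Normale Sup\'erieure}, 55:1357--1377, 2022.

\bibitem{Shm}
P.~Shmerkin.
On Furstenberg's intersection conjecture, self-similar measures, and the $L^q$ norms
of convolutions.
{\em Annals of Mathematics}, 189:319--391, 2019.

\end{thebibliography}
\end{document}
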